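# Saturation of the Fractional Trust Region Model and of All Radial Scalings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fractional trust region model is a quadratic function composed with a radial scaling of the step. We study how accurately such models can approximate a smooth objective on a ball of radius $\Delta$ when their parameters are chosen optimally for each $\Delta$. We assume at least three free variables, a nonzero gradient, and a Hessian that is positive definite tangentially to the level sets. The fractional model has error $o(\Delta^4)$ at every point of an open set only if the objective is locally conic, and order four is attained for some nonconic functions. If arbitrary positive continuous scalings are allowed, the lowest order of the error over an open set is 3, 4, 5, 6, or infinite. Each value occurs, and the corresponding functions are classified locally. In particular, error $o(\Delta^6)$ at every point forces the objective to be locally a Möbius transform of a conic function.

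## 1. Introduction

The setting of this paper is the problem

$$\min_{x\in R^n} f(x)\quad\text{s.t.}\quad A^Tx=\mathbf b, \tag{1}$$

where $f$ is smooth and $A\in R^{n\times m}$ has rank $m$. An orthonormal basis of the null space of $A^T$ turns (1) into an unconstrained problem in $N=n-m$ variables. We keep the letters $f$ and $x$ for the reduced problem.

A trust region method replaces $f(x+s)-f(x)$ by a model on the ball $\|s\|\le\Delta$. Davidon [1] introduced the conic model, and Sun et al. [2] applied it to linearly constrained problems. Zhu et al. [3] extended it to the fractional model

$$\psi(s)=\theta(s)\,g^Ts+\tfrac12\theta(s)^2\,s^TBs, \tag{2}$$

$$\theta(s)=\frac{1+c^Ts}{(1-a^Ts)(1-b^Ts)}, \tag{3}$$

where $g=\nabla f(x)$ and $B$ is symmetric. The choice $b=c=0$ gives the conic model. In [4], the fractional model is used to solve (1) under the restriction

$$\max\{\|a\|,\|b\|,\|c\|\}\,\Delta\le\epsilon_1 \tag{4}$$

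with $\epsilon_1<1/3$. The convergence proof there bounds the difference between actual and predicted reduction by $O(\Delta^2)$ (see [4, (89)]). The authors argue that the additional parameters permit a closer approximation of $f$.

The later paper [5] on the conic model concerns the solution of the subproblem. Upper bounds for the error of polynomial models are well developed (see [6, 7]), and the Taylor quadratic has error $O(\Delta^3)$. We know of no published result on the highest order that (2) can reach.

Here we determine that order, both for (3) and for every positive continuous $\theta$. The parameters may depend on $f$, $x$, and $\Delta$, so the lower bounds hold for every updating rule. We assume $N\ge3$ and the curvature condition (5) below, which holds at every nonstationary point of a strongly convex function. Call $Q/L^2$ a *conic function* if $Q$ is a polynomial of degree at most two and $L$ is affine and nonvanishing. There are two main results.

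- The fractional model has error $o(\Delta^4)$ throughout an open set only for locally conic functions (Theorem 9).
- An arbitrary scaling has error $o(\Delta^6)$ throughout an open set only for functions that are locally Möbius transforms of conic functions. The functions admitting errors $O(\Delta^4)$, $O(\Delta^5)$, and $O(\Delta^6)$ are also described explicitly (Theorem 8).

The class of order six contains the nonlinearly scaled quadratics considered by Spedicato [8]. The proofs rest on the fact that a radial scaling does not change the decrease predicted for an exact line search. The only external result we need is the theorem of Maschke, Pick, and Berwald on quadrics [9]. It is also used in characterizations of ellipsoids (see, e.g., [10]).

Section 2 expresses the order of the error through line searches. Section 3 treats functions whose level sets are quadrics. The classification is proved in Section 4, and the fractional model is studied in Section 5. Section 6 gives examples.

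## 2. The Approximation Error of Radial Models

Let $f\in C^\infty(U)$, where $U\subset R^N$ is open. For $x\in U$, put $g=\nabla f(x)$, $H=\nabla^2f(x)$, and $V=g^\perp$. We assume

$$g\ne0,\qquad y^THy>0\quad\text{for all } y\in V\setminus\{0\}. \tag{5}$$

Let $F(s)=f(x+s)-f(x)$, and let $F_j$ be its homogeneous Taylor term of degree $j$. A vector or symmetric matrix also denotes its form, so that $g(s)=g^Ts$ and $B(s)=s^TBs$. Constants may depend on $f$ and $x$, but not on $\Delta$.

**Definition 1.** A *radial model* on $\|s\|\le\Delta$ is a function (2) with any symmetric $B$ and any positive continuous $\theta$. Set

$$E(x,\Delta)=\inf_\psi\ \max_{\|s\|\le\Delta}|F(s)-\psi(s)|, \tag{6}$$

where $\psi$ ranges over all radial models. Let $E_{\rm fr}(x,\Delta)$ be the same infimum over the models satisfying (3) and (4), for any fixed $\epsilon_1\in(0,1)$.

Clearly $E\le E_{\rm fr}=O(\Delta^3)$.

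We now consider line searches in directions close to $V$. Let $S$ be the unit sphere of $V$, and put $\nu=-g/\|g\|^2$. For $y\in S$ and small $h$, write $v=y+h\nu$, so that $g(v)=-h$. By (5), the function $\tau\mapsto F(\tau v)$ is strongly convex on a fixed interval around $0$. Its minimizer $\tau^*$ and its decrease $\mu$ are smooth in $(y,h)$, and

$$\tau^*=\frac h{H(y)}+O(h^2),\qquad \mu=-F(\tau^*v)=\frac{h^2}{2H(y)}+O(h^3). \tag{7}$$

Hence

$$\Gamma(y,h)=\frac{h^2}{2\mu} \tag{8}$$

extends smoothly to $h=0$. Let $\Gamma_j(y)$ be the coefficient of $h^j$ in its Taylor series. Then $\Gamma_0(y)=H(y)$.

If $f$ is quadratic, then $\Gamma(y,h)=H(y+h\nu)$. This suggests the following condition for $k\ge3$:

$$\Gamma(y,h)=B(y+h\nu)+O(h^{k-1})\ \text{ on } S,\ \text{ for some symmetric } B. \tag{$P_k$}$$

Equivalently, $\Gamma_1$ is the restriction of a linear form, $\Gamma_2$ is constant if $k\ge4$, and $\Gamma_j=0$ for $3\le j\le k-2$.

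**Lemma 2.** *Suppose that (5) holds. There is $\gamma>0$ such that the following is true for all small $\Delta$. If a radial model has error $e\le\gamma\Delta^2$ on $\|s\|\le\Delta$, then, for $y\in S$ and $0<h\le\gamma\Delta$,*

$$B(v)>0,\qquad \Big|\mu(y,h)-\frac{h^2}{2B(v)}\Big|\le e. \tag{9}$$

*Proof.* Put $\sigma=\min_SH$, $\gamma=\sigma/16$, and $\delta=\Delta/2$. For small $\Delta$, we have $\|\delta v\|\le\Delta$, $0\le\tau^*\le\delta$, and

$$F(\delta v)\ge(\sigma/8-\gamma/2)\Delta^2-O(\Delta^3)>\gamma\Delta^2.$$

Thus $\psi(\delta v)>0$. Now $\psi(\tau v)=q(\rho(\tau))$, where

$$q(\rho)=-h\rho+\tfrac12\rho^2B(v),\qquad \rho(\tau)=\tau\,\theta(\tau v).$$

Since $\rho(\delta)>0$ and $q(\rho(\delta))>0$, we get $B(v)>0$ and $\rho(\delta)>2h/B(v)$. The function $\rho$ is continuous and $\rho(0)=0$, so it passes through the minimizer $h/B(v)$ of $q$.

The minimum of $\psi(\tau v)$ on $[0,\delta]$ is therefore $-h^2/(2B(v))$. The minimum of $F(\tau v)$ there is $-\mu$. The two minima differ by at most $e$. $\square$

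**Theorem 3.** *Suppose that (5) holds, $N\ge2$, and $k\ge3$. The following are equivalent:*

(i) $\liminf_{\Delta\to0}E(x,\Delta)/\Delta^k=0$.

(ii) *Condition $(P_k)$ holds.*

(iii) *There are $B$ and a polynomial $\theta$ with $\theta(0)=1$ such that $F(s)-\psi(s)=O(\|s\|^{k+1})$.*

*Moreover, any radial models with errors $o(\Delta^k)$ along a sequence $\Delta\to0$ satisfy*

$$B(y)=H(y)+o(\Delta^{k-2})\quad\text{uniformly on } S. \tag{10}$$

*Proof.* Clearly (iii) implies (i).

Assume (i), and take models with errors $e=o(\Delta^k)$ along a sequence $\Delta\to0$. For $\gamma\Delta/2\le h\le\gamma\Delta$, (9) gives

$$\Big|\frac1\Gamma-\frac1{B(v)}\Big|\le\frac{2e}{h^2}=o(\Delta^{k-2}).$$

Since $\Gamma$ is positive and bounded, $\Gamma-B(v)=o(\Delta^{k-2})$ uniformly in $y$. Hence

$$\sum_{j=0}^{k-2}\Gamma_j(y)h^j-B(y+h\nu)=o(\Delta^{k-2})$$

on this interval. The left side is a polynomial in $h$ of bounded degree. After rescaling the interval, equivalence of norms shows that its coefficient of $h^j$ is $o(\Delta^{k-2-j})$.

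The case $j=0$ is (10). For $1\le j\le k-2$, we see that $\Gamma_j$ is a uniform limit of linear forms if $j=1$, a limit of constants if $j=2$, and zero if $j\ge3$. This proves (ii).

Assume (ii), and fix the matrix $B$ in $(P_k)$. Then $B=H$ on $V$. Start with $\theta=1$. Suppose that, for some $2\le j\le k$,

$$F-\psi=R_j+O(\|s\|^{j+1}),$$

where $R_j$ is homogeneous of degree $j$. We claim that $R_j=0$ on $V$. For $j=2$ this follows from $R_2=(H-B)/2$.

For $j\ge3$, the local minimizers of $F(\tau v)$ and $\psi(\tau v)$ are both of the form $h/H(y)+O(h^2)$. The difference of the minimum values lies between the values of $F-\psi$ at these two points. The minimum value of $\psi(\tau v)$ is $-h^2/(2B(v))$, because $\tau\theta(\tau v)$ takes all values near $0$. Therefore

$$-\frac{h^2}{2\Gamma}+\frac{h^2}{2B(v)}=R_j(y)\Big(\frac h{H(y)}\Big)^j+O(h^{j+1}).$$

The left side is $O(h^{k+1})$ by $(P_k)$, which proves the claim.

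Thus $R_j=g\,\theta_{j-1}$ for a form $\theta_{j-1}$ of degree $j-1$. Adding $\theta_{j-1}$ to $\theta$ changes $\psi$ by $R_j+O(\|s\|^{j+1})$. Induction gives (iii). $\square$

Let $\operatorname{ord}(x)$ be the least $k\ge3$ for which $(P_k)$ fails, or $\infty$ if there is none. If $\operatorname{ord}(x)=k$ is finite, Theorem 3 gives $c_1,c_2>0$ with

$$c_1\Delta^k\le E(x,\Delta)\le c_2\Delta^k\quad\text{for all small }\Delta.$$

## 3. Functions with Quadric Level Sets

From now on $N\ge3$, and (5) holds throughout $U$. After a rotation of coordinates, each point has arbitrarily small neighborhoods

$$W=\{(\eta,\phi(\eta,t)):\eta\in D,\ t\in T\},\qquad f(\eta,\phi(\eta,t))=t.$$

Here $D\subset R^{N-1}$ is a ball, $T$ is an interval, and $\phi$ is smooth up to the boundary. We call $W$ a *box*. Its level sets $\Sigma_t$ are connected, and by (5) none of them lies in a hyperplane.

Suppose first that there is a smooth family $Q_t$ of polynomials of degree at most two with

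$$Q_t(\xi)=0,\qquad \dot Q_t(\xi)<0\qquad(\xi\in\Sigma_t), \tag{11}$$

where the dot denotes $\partial/\partial t$. Differentiating $Q_{f(\xi)}(\xi)=0$ gives

$$\nabla Q_t(\xi)=-\dot Q_t(\xi)\nabla f(\xi)\qquad(\xi\in\Sigma_t). \tag{12}$$

Fix $x\in W$. Shift $t$ so that $f(x)=0$, and multiply the family by a positive constant so that $\dot Q_0(x)=-1$. Write

$$Q_t(x+s)=-u_t+\lambda_t(s)+G_t(s),\qquad u_t=t+\alpha t^2+\beta t^3+O(t^4), \tag{13}$$

with $\lambda_t$ linear and $G_t$ quadratic. By (12), $\lambda_0=g$. The terms of degree two in $Q_{F(s)}(x+s)=0$ show that $G_0=F_2$ on $V$.

Let $t=-\mu(y,h)$. By (12), the polynomial $\tau\mapsto Q_t(x+\tau v)$ has a double root at $\tau^*$. Its discriminant vanishes, so

$$C_t(v)=0,\quad\text{where}\quad C_t=\lambda_t^2+4u_tG_t\quad\text{and}\quad t=-\frac{h^2}{2\Gamma}. \tag{14}$$

Expand $C_t=g^2+tC^{(1)}+t^2C^{(2)}+O(t^3)$, where $C^{(1)}$ and $C^{(2)}$ are quadratic forms. Dividing (14) by $t$ gives

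$$2\Gamma=C^{(1)}(v)-h^2\,\frac{C^{(2)}(y)}{2H(y)}+O(h^3). \tag{15}$$

Thus $(P_3)$ holds, and $(P_4)$ holds exactly when $C^{(2)}$ is a multiple of $G_0$ on $V$. On $V$ we have $C^{(2)}=\dot\lambda_0^2+4\dot G_0+4\alpha G_0$. This proves the next lemma.

**Lemma 4.** *Suppose that (11) holds. Then $\operatorname{ord}(x)\ge4$. Moreover, $\operatorname{ord}(x)\ge5$ if and only if there is $\kappa\in R$ with $\dot G_0+\frac14\dot\lambda_0^2=\kappa G_0$ on $V$, that is,*

$$(\dot Q_0-\kappa Q_0)(x+y)=-\big(1-\tfrac12\dot\lambda_0(y)\big)^2\qquad(y\in V). \tag{16}$$

For the converse we use the following classical result.

**Theorem 5** (Maschke, Pick, and Berwald; see [9, Theorem II.4.5]). *Let $\phi$ be a smooth function with definite Hessian on a ball of dimension at least two. If at every point the cubic Taylor term of $\phi$ is divisible by the quadratic one, then the graph of $\phi$ lies in a quadric.*

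In [9] the hypothesis is that the affine cubic form vanishes. Up to a nonzero factor, that form is the trace-free part of $D^3\phi$ with respect to $D^2\phi$, so the two hypotheses agree.

**Lemma 6.** *On a box $W$, the following are equivalent: $\operatorname{ord}\ge4$ everywhere; every $\Sigma_t$ lies in a quadric; a family (11) exists.*

*Proof.* Let $\operatorname{ord}(x)\ge4$. On $V$ we have $\psi=\frac12\theta^2B$, so Theorem 3(iii) shows that $F_2$ divides $F_3$ on $V$.

Let $e$ be the last coordinate vector. The points of the level set near $x$ are $x+y+(\phi_2(y)+\phi_3(y)+\cdots)e$ with $y\in V$. Here $\phi_2$ and $\phi_3$ are the Taylor terms of $\phi$, after a linear change of variables. Expanding $F=0$ gives

$$g(e)\phi_2+F_2=0,\qquad g(e)\phi_3+(e^THy)\,\phi_2+F_3=0\quad\text{on } V. \tag{17}$$

Hence $\phi_2$ is definite and divides $\phi_3$. If this holds at every point, Theorem 5 shows that each $\Sigma_t$ lies in a quadric.

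Next assume that each $\Sigma_t$ lies in a quadric. Let $Q$ have degree at most two and vanish on $\Sigma_t$. If $\nabla Q(x)=0$ at some $x\in\Sigma_t$, then

$$Q(x+y+\zeta e)=q_2(y)+q_1(y)\zeta+q_0\zeta^2,$$

with $q_j$ homogeneous of degree $j$. Insert $\zeta=\phi_2(y)+\cdots$. The terms of degrees two, three, and four give, in turn, $q_2=0$, $q_1=0$, and $q_0=0$.

So a nonzero $Q$ has a nonzero gradient at $x$, and this gradient is parallel to $g$. It follows that such polynomials form a space of dimension one. This space is the kernel of the quadratic form $Q\mapsto\int_DQ(\eta,\phi(\eta,t))^2d\eta$, which is smooth in $t$. It therefore has a smooth generator $Q_t$. By (12), $\dot Q_t\ne0$ on $\Sigma_t$, and a change of sign gives (11).

The remaining implication is Lemma 4. $\square$

**Lemma 7.** *We have $\operatorname{ord}\ge5$ throughout a box $W$ if and only if there is a family (11) with*

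$$\dot Q_t=-L_t^2, \tag{18}$$

*where $L_t$ is a smooth family of affine functions.*

*Proof.* If (18) holds, then (16) holds with $\kappa=0$.

Conversely, let $\operatorname{ord}\ge5$ on $W$, and take a family (11). Then (16) holds at each $x$. The number $\kappa=\kappa(x)$ is smooth in $x$, since it is a ratio of traces on $V$.

Fix $t$, and homogenize $Q_t$ and $\dot Q_t$ to quadratic forms $\widehat Q$ and $\widehat R$ on $R^{N+1}$. In coordinates centered at $x\in\Sigma_t$, the form $\widehat Q$ is a multiple of $s_0g(s)+G_0(s)$. It is nonsingular because $G_0$ is definite on $V$. The affine tangent hyperplane at $x$ spans the hyperplane

$$T_x=\{X\in R^{N+1}:\widehat Q(X,(x,1))=0\}.$$

By (16), the form $\widehat R-\kappa(x)\widehat Q$ has rank one on $T_x$. Its rank on $R^{N+1}$ is then at most $3$, which is less than $N+1$. So $\kappa(x)$ is a root of the nonzero polynomial $\det(\widehat R-\kappa\widehat Q)$. By continuity, $\kappa$ is constant on $\Sigma_t$.

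Put $M=\widehat R-\kappa\widehat Q$, and take $X\ne0$ in its kernel. Since $\widehat Q$ is nonsingular and $\Sigma_t$ lies in no hyperplane, $X\notin T_x$ for some $x\in\Sigma_t$. The rank of $M$ then equals its rank on $T_x$, which is one. Since $M$ is negative at $(x,1)$, we obtain

$$\dot Q_t-\kappa(t)Q_t=-L_t^2$$

with $L_t$ affine. Choose the sign so that $L_t>0$ on $\Sigma_t$. Then $L_t$ is smooth in $t$. Multiplying $Q_t$ by $\exp(-\int\kappa\,dt)$ gives (18). $\square$

## 4. The Attainable Orders

We now compute two more terms of $\Gamma$, assuming (11) and (18). With the normalization of (13), take $L_0(x)=1$ and write

$$L_t(x+s)=r_t\big(1-\ell(s)-\omega_t(s)\big),\qquad \omega_t=t\omega+O(t^2).$$

Here $r_t=L_t(x)$, and $\ell$, $\omega_t$, $\omega$ are linear forms. Put

$$I_t=\int_0^tr_\tau^2\omega_\tau\,d\tau=\tfrac12t^2\omega+O(t^3),\qquad J_t=\int_0^tr_\tau^2\omega_\tau^2\,d\tau=O(t^3).$$

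Integrating (18) gives $u_t=\int_0^tr_\tau^2\,d\tau$ and

$$Q_t(x+s)=g+G_0-u_t(1-\ell)^2+2(1-\ell)I_t-J_t. \tag{19}$$

We also have

$$\alpha=(\dot L_0/L_0)(x),\qquad \omega=-\nabla(\dot L_0/L_0)(x). \tag{20}$$

From (19), $\lambda_t=g+2u_t\ell+2I_t$ and $G_t=G_0-u_t\ell^2-2\ell I_t-J_t$. With $K=G_0+g\ell$, it follows that

$$C_t=(g+2I_t)^2+4u_t(K-J_t).$$

Since $t=O(h^2)$, (14) becomes

$$h^2-2ht^2\omega(v)+4u_tK(v)=O(h^7).$$

Divide by $u_t$, and use $t/u_t=1-\alpha t+(\alpha^2-\beta)t^2+O(t^3)$ and $t=-h^2/(2\Gamma)$. The result is

$$2\Gamma=4K(v)-\alpha h^2+\frac{h^3\omega(v)}{\Gamma}+\frac{(\beta-\alpha^2)h^4}{2\Gamma}+O(h^5). \tag{21}$$

Consequently,

$$\Gamma_3(y)=\frac{\omega(y)}{2H(y)},\qquad\text{and}\qquad \Gamma_4(y)=\frac{\beta-\alpha^2}{4H(y)}\ \text{ if }\omega=0. \tag{22}$$

**Theorem 8.** *Suppose that $N\ge3$ and (5) holds throughout $U$. Below, $Q$ denotes a polynomial of degree at most two.*

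(i) *$\operatorname{ord}\ge4$ on $U$ if and only if, near each point, the level sets of $f$ lie in quadrics.*

(ii) *$\operatorname{ord}\ge5$ on $U$ if and only if, near each point,*

$$Q(\xi)=\int_{t_0}^{f(\xi)}L_t(\xi)^2\,dt \tag{23}$$

*for a smooth family of affine functions $L_t$ with $L_{f(\xi)}(\xi)\ne0$.*

(iii) *$\operatorname{ord}\ge6$ on $U$ if and only if, near each point, $\Phi(f)$ is a conic function for some smooth $\Phi$ with $\Phi'>0$.*

(iv) *$\operatorname{ord}\ge7$ on $U$ if and only if (iii) holds with a Möbius function $\Phi$. In that case $E(x,\Delta)=0$ for each $x\in U$ and all sufficiently small $\Delta$.*

*In particular, $\min_U\operatorname{ord}\in\{3,4,5,6,\infty\}$.*

*Proof.* Part (i) is Lemma 6. Part (ii) is Lemma 7 with $Q_t=Q-\int_{t_0}^tL_\tau^2\,d\tau$.

(iii) Let $\operatorname{ord}\ge6$ on a box. Then (23) holds, and (22) shows that $\omega$ vanishes on $V$ at every point. By (20), $\dot L_t/L_t$ equals a constant $c(t)$ on $\Sigma_t$. The affine function $\dot L_t-c(t)L_t$ vanishes on $\Sigma_t$, and hence identically. Thus $L_t$ is a positive scalar multiple of $L=L_{t_0}$, say $L_t=\chi(t)L$. Now (23) reads $\Phi(f)=Q/L^2$, where $\Phi(t)=\int_{t_0}^t\chi^2$.

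Conversely, if $\Phi(f)=Q/L^2$, then $Q_t=Q-\Phi(t)L^2$ satisfies (11) and (18), with $\omega_t=0$. By (22), $\Gamma_3=0$.

(iv) In the situation of (iii),

$$u_t=\frac{\Phi(f(x)+t)-\Phi(f(x))}{\Phi'(f(x))},\qquad 6(\beta-\alpha^2)=\frac{\Phi'''}{\Phi'}-\frac32\Big(\frac{\Phi''}{\Phi'}\Big)^2.$$

The last expression is the Schwarzian derivative of $\Phi$ at $f(x)$. It vanishes on an interval exactly when $\Phi$ is a Möbius function. Together with (22), this gives the equivalence.

It remains to construct an exact model. Put

$$w=\frac s{1-\ell(s)},\qquad z=g(w)+K(w)=\frac{g(s)+G_0(s)}{(1-\ell(s))^2}. \tag{24}$$

Since $\omega_t=0$, (19) gives $u_{F(s)}=z$. For a Möbius function $\Phi$ we have $u_t=t/(1-\alpha t)$, so $F=z/(1+\alpha z)$.

Take $B=2K-\frac12\alpha g^2$ and $\rho=\sqrt{1+\alpha z}$. Then

$$g(w)^2+2B(w)F=\big(g(w)+2K(w)\big)^2/\rho^2.$$

Hence the equation $\vartheta g(w)+\frac12\vartheta^2B(w)=F$ has the root

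$$\vartheta=\frac{2F}{g(w)+(g(w)+2K(w))/\rho}=\frac{2(1+\rho)}{\rho\,\big(2+2\rho+\alpha g(w)\big)}.$$

The last expression is analytic and positive near $s=0$. By continuity it also solves the equation where $z=0$. Thus $\theta=\vartheta/(1-\ell)$ gives $\psi=F$ near $0$. $\square$

## 5. Saturation of the Fractional Model

For arbitrary linear forms $d,p,p'$, choose $a=d-p'$, $b=d-p$, and $c=p+p'-d$ in (3). Then

$$\frac1\theta=1-d+\frac{pp'}{1+c},\qquad \theta=1+d+(d^2-pp')+O(\|s\|^3). \tag{25}$$

With $B=2F_2-2dg$, the model (2) agrees with $F$ through degree two. Its cubic term is $2dF_2-g(d^2+pp')$. Fixed vectors satisfy (4) for small $\Delta$. Therefore $E_{\rm fr}(x,\Delta)=O(\Delta^4)$ whenever

$$F_3=2dF_2-g\,(d^2+pp') \tag{26}$$

for some $d,p,p'$.

**Theorem 9.** *Suppose that $N\ge3$ and (5) holds throughout $U$.*

(i) *If $f$ has the form (23) near $x$, then $E_{\rm fr}(x,\Delta)=O(\Delta^4)$. If also $\dot L_{f(x)}(x)\ne0$, then $\liminf_{\Delta\to0}E_{\rm fr}(x,\Delta)/\Delta^4>0$.*

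(ii) *We have $\liminf_{\Delta\to0}E_{\rm fr}(x,\Delta)/\Delta^4=0$ at every $x\in U$ if and only if $f$ is locally conic. In that case the conic model is already exact near each point.*

(iii) *If $N=3$, then $E_{\rm fr}=O(\Delta^4)$ at every point of $U$ if and only if the level sets of $f$ lie locally in quadrics.*

*Proof.* (i) Put $t=F(s)$ in (19). With $z$ as in (24), we get

$$z=F+\alpha F^2+\beta F^3-F^2\omega+O(\|s\|^4).$$

The Taylor terms of $z$ are therefore

$$z_2=F_2+\alpha g^2,\qquad z_3=F_3+2\alpha gF_2+\beta g^3-g^2\omega.$$

By (24), they also satisfy $z_3=2\ell z_2-g\ell^2$. Substitution gives (26) with

$$d=\ell-\alpha g,\qquad p=g,\qquad p'=(\beta-\alpha^2)g-\omega. \tag{27}$$

This proves the upper bound.

Now suppose that fractional models have errors $o(\Delta^4)$ along a sequence $\Delta\to0$. Since $\dim V\ge2$, for each model there is $y\in S$ with $(a+c)^Ty=0$. Two factors of (3) cancel on this line, so $1/\theta(\tau y)=1-\tau b^Ty$. Hence

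$$\frac1{\theta(\Delta y)}+\frac1{\theta(-\Delta y)}=2. \tag{28}$$

Let $s=\pm\Delta y$. Then $\frac12\theta(s)^2B(s)=F(s)+o(\Delta^4)$, and $F(s)$ is of exact order $\Delta^2$. By (10) with $k=4$,

$$\theta(s)^{-2}=F_2(s)/F(s)+o(\Delta^2).$$

Since $s\in V$, (19) at $t=F(s)$ gives $F_2=(F+\alpha F^2)(1-\ell)^2+O(\Delta^5)$. Combining the two relations yields

$$\frac1{\theta(s)}=1-\ell(s)+\frac\alpha2F_2(s)+o(\Delta^2),$$

uniformly in $y$. Then (28) gives $\alpha H(y)=o(1)$, so $\alpha=0$. By (20), this means $\dot L_{f(x)}(x)=0$.

(ii) Suppose that the lower limit is zero everywhere. Since $E\le E_{\rm fr}$, we have $\operatorname{ord}\ge5$ on $U$, and (23) holds on each box. By (i), $\dot L_t$ vanishes on $\Sigma_t$, and hence identically. So $L_t=L$ is independent of $t$, and $f=t_0+Q/L^2$ is conic.

Conversely, for a conic function we have $u_t=t$ and $\omega_t=0$, so $F=z$. By (24), this is the model with $a=\ell$, $b=c=0$, and $B=2K$.

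(iii) Necessity follows from Theorem 8(i). For sufficiency, recall from the proof of Lemma 6 that $F_2$ divides $F_3$ on $V$. Thus $F_3=2d_0F_2-gY$ for a linear form $d_0$ and a quadratic form $Y$. With $d=d_0+\tau g$, we obtain

$$F_3=2dF_2-g(d^2+Y_\tau),\qquad Y_\tau=Y+2\tau F_2-d^2.$$

On the plane $V$, the form $Y_\tau$ is positive definite for large positive $\tau$ and negative definite for large negative $\tau$. By interlacing, the middle eigenvalue of $Y_\tau$ changes sign, so it vanishes for some $\tau$. For this $\tau$, $Y_\tau$ is a difference of two squares and hence a product $pp'$. This is (26). $\square$

**Corollary 10.** *Suppose that $N\ge3$, $U$ is connected, and $f$ is real analytic, satisfies (5), and is not locally conic. Then there is a dense set of $x\in U$ at which $E_{\rm fr}(x,\Delta)\ge c(x)\Delta^4$ for some $c(x)>0$ and all small $\Delta$.*

*Proof.* Otherwise Theorem 9(ii) gives $L^2f=Q$ on some ball, and so on $U$ by analyticity. If $L$ vanished at a point of $U$, then $Q$ would be a multiple of $L^2$ and $f$ would be constant. Hence $f$ is conic. $\square$

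In particular, a nonconic fractional function satisfying (5) cannot be reproduced by fractional models centered at all of its points. Conic functions do have this property.

*Remark 11.* The lower bounds in Theorem 9 use the form (3) only through (28). Let $\theta$ instead be any product or quotient of at most $N-2$ positive factors $1+c_i^Ts$. Some $y\in S$ is orthogonal to all the $c_i$, so (28) still holds. Hence at least $N-1$ factors are needed to obtain error $o(\Delta^4)$ throughout an open set on which $f$ is not locally conic.

## 6. Examples

Table 1 shows that all five values in Theorem 8 occur for every $N\ge3$. We write $x=(\eta,\zeta)\in R^{N-1}\times R$. In each row, the order of $E$ is also the minimum of $\operatorname{ord}$ over a small neighborhood of the point.

**Table 1:** Exact orders of the best approximation errors.

| No. | Function $f$ | Point | Order of $E$ | Order of $E_{\rm fr}$ |
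|---|---|---|---|---|
| 1 | $\zeta+\Vert\eta\Vert^2+\eta_1^3$ | $0$ | 3 | 3 |
| 2 | $(\zeta+\Vert\eta\Vert^2)/(1-\eta_1^2)$ | $0$ | 4 | 4 |
| 3 | given by $\zeta+\Vert\eta\Vert^2=\int_0^f(1+t+t\eta_1)^2dt$ | $0$ | 5 | 4 |
| 4 | $\exp(\Vert x\Vert^2/2)$ | any $x\ne0$ | 6 | 4 |
| 5 | $1/(1-\Vert x\Vert^2)$ | $0<\Vert x\Vert<1$ | $\infty$ | 4 |

The entries are verified as follows.

1. The cubic $\eta_1^3$ is not divisible by $\|\eta\|^2$.
2. The level sets are quadrics. Here $\dot\lambda_0=0$, and $\dot G_0=\eta_1^2$ is not a multiple of $\|\eta\|^2$, so (16) fails. Also, (26) holds with $d=0$ and $pp'=-\eta_1^2$.
3. By (20), $\omega=-\eta_1$ and $\alpha=1$. Apply (22) and Theorem 9(i).
4. Here $\Phi(t)=\log t$, whose Schwarzian derivative never vanishes, and $\alpha\ne0$.
5. Here $\Phi(t)=1-1/t$ is a Möbius function, and $\alpha\ne0$.

The last two functions are strongly convex.

Example 4 also shows that the fractional model can do better than every fixed conic model. A conic model agreeing with $F$ through degree three would satisfy $F_3=2aF_2-ga^2$. Comparison with (26) and (27) on $V$ gives $a=d+\tau g$ for some $\tau$. Then $2\tau F_2=a^2-d^2-gp'$. The right side vanishes on $V$, so $\tau=0$ and $p'=0$. This is impossible because $\beta\ne\alpha^2$.

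The gap in Theorem 8 concerns open sets, since any order can occur at a single point. For $f=\zeta+\|\eta\|^2+\eta_1^k$ with $k\ge3$, we have at the origin

$$\Gamma=2+2^{3-k}y_1^kh^{k-2}+O(h^{k-1}),$$

so $\operatorname{ord}(0)=k$.

The assumption $N\ge3$ is also necessary. For $N=2$, the sphere $S$ consists of two points, and $\Gamma(-y,-h)=\Gamma(y,h)$. Hence $(P_4)$ always holds, whatever the shape of the level curves.

In summary, under (5) and for $N\ge3$, the $O(\Delta^2)$ estimate of [4] can be improved to order three for every smooth objective. It can be improved to order four for some nonconic objectives, and beyond order four on an open set only for locally conic ones. These results concern uniform model accuracy and do not bound the number of iterations of an algorithm. For $N\ge4$, we have not determined all functions with $E_{\rm fr}=O(\Delta^4)$ everywhere. They include class (ii) of Theorem 8 and are contained in class (i).
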